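# The Least Number of Images for Outlier Removal in Translational Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** L1-norm super-resolution can discard entirely contaminated images when enough clean ones are available. We ask how few images suffice if their translations can be chosen. We consider periodic band-limited images, an integer factor $M\ge2$, distinct known translations, and guarantees that hold at every image size. The least number of images with which L1 minimization removes one arbitrary contaminated image is $M^2+4$. It is attained by translations derived from the Pythagorean tiling. If any decoder is allowed, but the L1 error on the low resolution images must be stable uniformly in the size, the least number for $s\ge1$ contaminated images is $M^2+2s+1+\min(M,\lceil2\sqrt{2s}\rceil)$. L1 minimization attains this second number for $s=1$, but not for fixed $s\ge2$ and large $M$.

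**Keywords:** super-resolution, outliers, L1-norm, sampling design

## 1 Introduction

### 1.1 Problem Statement and State of the Art

Super-resolution (SR) by a factor $M$ needs $M^2$ translated low resolution (LR) images. More are needed if some of them may be replaced by arbitrary data. When the camera controls its sub-pixel shifts, it is natural to ask which shifts make this surplus smallest.

Exact error correction by $L^1$ minimization was studied for band-limited signals by Donoho and Logan [1], and for general matrices by Candès and Tao [2]. Cohen, Dahmen and DeVore [3] characterized the existence of stable decoders by a null space property.

Traonmilin, Ladjal and Almansa [4] brought these tools to SR and considered outliers that fill whole LR images. Their sufficient condition involves constants that grow with the image size. They also note that $L^1$ minimization computes a median when regular shifts are repeated. In two dimensions, this removes $s$ contaminated images out of $(2s+1)M^2$. Their later work [5] adds sparse regularization. We know of no earlier determination of the least number of images over all choices of translations.

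The problem leads to evaluation codes on special point sets. Gold, Little and Schenck [6] and Soprunov [7] bounded the minimum distance of such codes on complete intersections, and our general construction uses their method. The matching lower bound has to cover all point sets.

### 1.2 Contributions

**Section 2** fixes the model, in which translations are distinct and guarantees must hold at all sizes. **Section 3** removes the size from the problem. **Section 4** proves the main results:

- Exact $L^1$ removal of one contaminated image takes exactly $M^2+4$ images, against $3M^2$ for the median.
- Removal of $s$ contaminated images by some decoder, with uniformly stable $L^1$ error on the LR images, takes exactly $M^2+2s+1+\min(M,\lceil2\sqrt{2s}\rceil)$ images.
- $L^1$ minimization achieves the latter number for $s=1$. For fixed $s\ge2$ it does not once $M$ is large.

**Section 5** gives examples.

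## 2 Super-Resolution Model

### 2.1 Low Resolution Image Generation

Fix an integer $M\ge2$. Write $e(x)=e^{2\pi ix}$ and $t=(t',t'')\in\mathbb R^2$, the unit being the LR pixel. For $L\ge1$, let $V_L$ be the space of real trigonometric polynomials with frequencies in
$$\tfrac1L\mathbb Z^2\cap(-M/2,M/2)^2 .$$
These are the sinc-interpolated $ML\times ML$ images, without the Nyquist frequency when $ML$ is even. Our constructions use this convention. Our lower bounds also hold if that frequency is kept.

A *design* is a set $X=\{t_1,\dots,t_N\}$ of translations that are distinct modulo $\mathbb Z^2$. It generates the LR images
$$A_ju=\big(u(t_j+k)\big)_{k\in\{0,\dots,L-1\}^2},\qquad A=(A_1,\dots,A_N).$$

### 2.2 Exact and Stable Recovery

We observe $w=Au_0+n$, with $u_0\in V_L$ and $n=(n_1,\dots,n_N)$. The noise outside the $s$ worst images is
$$\sigma_s(n)=\min_{|S|\le s}\sum_{j\notin S}\|n_j\|_1 .$$

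**Definition 1. Forgiving Design.** *$X$ is $s$-forgiving if, for all $L$, $u_0$ and $n$ with $\sigma_s(n)=0$, the unique minimizer of $\|Au-w\|_1$ on $V_L$ is $u_0$.*

By [4, Theorem 1], this means that
$$\sum_{j\in S}\|A_ju\|_1<\sum_{j\notin S}\|A_ju\|_1\qquad\text{for all }L,\ u\in V_L\setminus\{0\},\ |S|\le s.\tag{1}$$

**Definition 2. Stable Design.** *$X$ is $s$-stable if $A$ is injective for every $L$, and there are maps $\Delta_L$ from observations to $V_L$ and a constant $\kappa$ such that, for all $L$, $u_0$ and $n$,*
$$\|A(\Delta_L(w)-u_0)\|_1\le\kappa\,\sigma_s(n).\tag{2}$$

This is the instance optimality of [3], with a constant independent of the size.

## 3 Redundant Designs

### 3.1 Definitions

Let $\mathcal P_K$ be the space of real-valued linear combinations of the $e(m\cdot t)$ with
$$m_1,m_2\in\{-\tfrac{K-1}2,\ -\tfrac{K-1}2+1,\ \dots,\ \tfrac{K-1}2\}.$$
It has dimension $K^2$, and its elements are $\mathbb Z^2$-periodic up to sign.

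**Definition 3. Redundant Design.** *$X$ is determining if no nonzero element of $\mathcal P_M$ vanishes on $X$. It is $r$-redundant if, in addition, every $p\in\mathcal P_{M+1}$ that is nonzero at no more than $r$ points of $X$ vanishes on $X$.*

A *check* is a vector $c\in\mathbb R^N$ with $\sum_jc_jp(t_j)=0$ for all $p\in\mathcal P_{M+1}$. By duality, a determining design is $r$-redundant exactly when any $r$ or fewer entries of a check can be prescribed freely.

### 3.2 Characterization of Stability by Redundancy

**Lemma 1.** *$A$ is injective for every $L$ if and only if $X$ is determining.*

*Proof.* Necessity follows from $\mathcal P_M\subset V_2$. Conversely, let $Au=0$, and split $u$ according to the classes of its frequencies modulo $\mathbb Z^2$. The discrete Fourier transforms of the $A_ju$ show that each part vanishes on $X$. Each part is an exponential times an element of $\mathcal P_M+i\mathcal P_M$, so it is zero. $\square$

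The next proof uses the Fejér periodization that defines Levitan's polynomials (see [8]).

**Lemma 2.** *For each $X$ and $L$ there is $\theta<1$ such that, for every check $c$, every $i$ and every $u\in V_L$,*
$$|c_i|\,\|A_iu\|_1\le\theta\sum_{j\ne i}|c_j|\,\|A_ju\|_1 .$$

*Proof.* By translation invariance, assume $t_i=0$. Put
$$\omega(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2\cos\frac{\pi x}L,\qquad W(t)=\omega(t')\,\omega(t'').$$
The integer translates of the squared sinc sum to $1$. Hence $\sum_{k\in\mathbb Z}|\omega(x+k)|\le1$, strictly if $x\notin\mathbb Z$. It follows that
$$\theta:=\max_{j\ne i}\sum_{k\in\mathbb Z^2}|W(t_j+k)|<1 .$$

For $l\in\mathbb Z^2$, let $f(t)=u(t)W(t-l)$. The frequencies of $u$ have coordinates of modulus at most $M/2-1/(2L)$. So $\hat f$ vanishes outside the open square $(-M/2-1,M/2+1)^2$. Poisson's formula gives
$$p(t):=\sum_{k\in\mathbb Z^2}(-1)^{M(k_1+k_2)}f(t+k)=\sum_{m\in(M/2+\mathbb Z)^2}\hat f(m)\,e(m\cdot t),$$
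so $p\in\mathcal P_{M+1}$. Since $|p(0)|=|u(l)|$, applying the check to $p$ yields
$$|c_i||u(l)|\le\sum_{j\ne i}|c_j|\sum_{k\in\mathbb Z^2}|W(t_j+k)|\,|u(t_j+k+l)| .$$
Sum over $l\in\{0,\dots,L-1\}^2$, and take the largest $\theta$ over all $i$. $\square$

**Lemma 3.** *Fix $S$ and $\gamma\geq 0$. Suppose that $\sum_{j\in S}\|A_ju\|_1\le\gamma\sum_{j\notin S}\|A_ju\|_1$ for all $L$ and all $u\in V_L$. Then*
$$\sum_{j\in S}|p(t_j)|\le\gamma\sum_{j\notin S}|p(t_j)|\qquad\text{for all }p\in\mathcal P_{M+1}.$$

*Proof.* Let $\varepsilon>0$. There is a $1$-periodic trigonometric polynomial $g$, with only positive frequencies, such that
$$\int_0^1|\operatorname{Re}g|=1,\qquad\int_0^1|\operatorname{Im}g|\le\varepsilon .$$
To get it, normalize $\tilde\phi-i(\phi-1)$, where $\phi$ is a Fejér kernel and $\tilde\phi$ is its conjugate function. Indeed $\|\phi-1\|_1\le2$, while $\|\tilde\phi\|_1$ tends to infinity with the degree, as one sees by pairing with the bounded function $\sum_{k\ge1}\sin(2\pi kx)/k$.

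Let $g_\mu$ be $g$, $\operatorname{Re}g$ or $\bar g$ according as $\mu<0$, $\mu=0$ or $\mu>0$. For $p=\sum_mp_me(m\cdot t)$, set
$$u_L(t)=\sum_mp_m\,e(m\cdot t)\,g_{m_1}(t'/L)\,g_{m_2}(t''/L).$$
This function is real, and the boundary frequencies of $p$ have been moved inward. So $u_L\in V_L$ for large even $L$.

For $k\in\mathbb Z^2$, the sign $e(m\cdot k)$ does not depend on $m$. Riemann sums therefore give
$$L^{-2}\|A_ju_L\|_1\longrightarrow\int_{[0,1]^2}\Big|\sum_mp_m\,e(m\cdot t_j)\,g_{m_1}(x)\,g_{m_2}(y)\Big|\,dx\,dy .$$
This limit differs from $|p(t_j)|$ by at most $(2\varepsilon+\varepsilon^2)\sum_m|p_m|$. Let $\varepsilon\to0$. $\square$

**Theorem 1.** *A design is $s$-stable if and only if it is $2s$-redundant.*

*Proof.* We combine the lemmas with the argument of [3].

Suppose $X$ is $s$-stable. Let $S=S_1\cup S_2$ with $|S_1|,|S_2|\le s$. Let $w$ equal $Au$ on the images in $S_1$ and zero elsewhere. Inequality (2) with $u_0=0$ gives $A\Delta_L(w)=0$. With $u_0=u$, it then gives $\|Au\|_1\le\kappa\sum_{j\notin S}\|A_ju\|_1$. Lemmas 1 and 3 show that $X$ is $2s$-redundant.

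Suppose $X$ is $2s$-redundant. Then $A$ is injective by Lemma 1. For $|S|\le2s$ and $i\in S$, apply Lemma 2 to a check equal to $1$ at $i$ and to $0$ on $S\setminus\{i\}$. We obtain $\|Au\|_1\le\kappa'\sigma_{2s}(Au)$, with $\kappa'$ independent of $L$. Let $\Delta_L(w)=\hat u$ minimize $\sigma_s(w-Au)$. Then
$$\sigma_{2s}(A(\hat u-u_0))\le\sigma_s(w-A\hat u)+\sigma_s(n)\le2\sigma_s(n),$$
which proves (2). $\square$

## 4 Application to the Number of Images

### 4.1 Exact L1 Removal of One Image

For integers $a,b\ge1$, put
$$v_1=(M,b+1),\qquad v_2=(-a-1,M),\qquad m_0=\tfrac12(v_1+v_2).$$
Let $X_{a,b}$ consist of representatives $t_j$ of the group
$$\{t:\ v_1\cdot t\in\mathbb Z,\ v_2\cdot t\in\mathbb Z\}/\mathbb Z^2,$$
which has order $M^2+(a+1)(b+1)$. Put $\chi_j=e(-m_0\cdot t_j)=\pm1$. Let $B_{a,b}$ be the centered grid of $(M+a)\times(M+b)$ frequencies with step $1$.

For $a=b=1$, the vectors $v_1,v_2$ generate the periods of the Pythagorean tiling by squares of sides $M$ and $2$ (see [9, 10]). The large squares are the aliases of the spectrum of $u$. The center of a small square provides a check.

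**Lemma 4.** *$X_{a,b}$ is determining, and $\sum_j\chi_je(m\cdot t_j)=0$ for all $m\in B_{a,b}$.*

*Proof.* For $m=\lambda_1v_1+\lambda_2v_2$ we have
$$\begin{aligned}|m_1|&=M|\lambda_1|+(a+1)|\lambda_2|&&\text{if }\lambda_1\lambda_2\le0,\\ |m_2|&=(b+1)|\lambda_1|+M|\lambda_2|&&\text{if }\lambda_1\lambda_2\ge0.\end{aligned}\tag{3}$$
For $k\in\mathbb Z^2$, the sum $\sum_je(k\cdot t_j)$ vanishes unless $k\in\Lambda=\mathbb Zv_1+\mathbb Zv_2$. By (3), each nonzero vector of $\Lambda$ has a coordinate of modulus at least $M$. So the exponentials spanning $\mathcal P_M$ are orthogonal on $X_{a,b}$, which is therefore determining.

By (3) again, no $m\in B_{a,b}$ has both $|\lambda_1|\ge\frac12$ and $|\lambda_2|\ge\frac12$. Hence $m-m_0\in\mathbb Z^2\setminus\Lambda$, which gives the second claim. $\square$

**Theorem 2.** *For $M\ge2$, the least size of a $1$-forgiving design is $M^2+4$. It is attained by $X_{1,1}$.*

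*Proof.* By Lemma 4, $\chi$ is a check of $X_{1,1}$. Lemma 2 gives $\|A_iu\|_1\le\theta\sum_{j\ne i}\|A_ju\|_1$ with $\theta<1$. Since $A$ is injective, (1) follows.

Conversely, a $1$-forgiving design is $1$-redundant by Lemmas 1 and 3. So a generic check $c$ has no zero entry. Since $\mathcal P_2\mathcal P_M\subset\mathcal P_{M+1}$, the map $q\mapsto(c_jq(t_j))_j$ sends $\mathcal P_2$ into the orthogonal complement of $\mathcal P_M|_X$. This complement has dimension $N-M^2$.

The map is injective. Indeed, if $q$ vanishes on $X$, so does
$$q(t)\cos(\pi(M-2)t')\cos(\pi(M-2)t'')\in\mathcal P_M,$$
and then $q=0$. Hence $N-M^2\ge4$. $\square$

*Remark 1.* This lower bound also holds with repeated translations. In dimension $d$, the same proof gives the least size $M^d+2^d$. One takes for $\Lambda$ the lattice of the tiling by cubes of two sizes [9, 10], which consists of the vectors
$$(M\lambda_1+2\lambda_d,\ M\lambda_2-2\lambda_1,\ \dots,\ M\lambda_d-2\lambda_{d-1}),\qquad\lambda\in\mathbb Z^d.$$
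Its index is $M^d+2^d$, and $m_0$ corresponds to $\lambda=(\frac12,\dots,\frac12)$. For real $\lambda\ne0$, following the signs around the cycle gives an index $i$ with $\lambda_i\ne0$ at which the two terms do not have opposite signs. This replaces (3).

### 4.2 Stable Removal of Any Number of Images

**Theorem 3.** *For $M\ge2$ and $r\ge1$, the least size of an $r$-redundant design is*
$$M^2+r+1+\min\big(M,\lceil2\sqrt r\rceil\big).\tag{4}$$
*Consequently, for $s\ge1$, the least size of an $s$-stable design is $M^2+2s+1+\min(M,\lceil2\sqrt{2s}\rceil)$.*

The second statement follows from the first and Theorem 1. To prove the first, we use the distinct points $z_j=(x_j,y_j)=(e(t_j'),e(t_j''))$. Let $R_{\alpha,\beta}$ be the space of complex polynomials of degree at most $\alpha$ in $x$ and at most $\beta$ in $y$. Up to a nonvanishing factor, $R_{K-1,K-1}$ is the complexification of $\mathcal P_K$. So Definition 3 can be read with $R_{M-1,M-1}$ and $R_{M,M}$. We write $c\perp R$ when $\sum_jc_jP(z_j)=0$ for all $P\in R$.

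**Proof of the Lower Bound.** Let $X$ be $r$-redundant, and set
$$C=\{c\in\mathbb C^N:c\perp R_{M,M}\},\qquad D=\{c\in\mathbb C^N:c\perp R_{M-1,M-1}\}.$$
Let $I$ be the space of elements of $R_{M,M}$ that vanish on $X$. We have $\dim C\ge r$ and $\dim D=N-M^2$. With $\delta=\dim D-\dim C$, this gives
$$N\ge M^2+r+\delta,\qquad\delta=2M+1-\dim I.\tag{5}$$
If $I=0$ we are done. Otherwise, let $H$ be the greatest common divisor of $I$, and let $(\alpha,\beta)$ be its bidegree.

*Case 1: $H$ vanishes on $X$.* Since $X$ is determining, we may assume by symmetry that $\alpha=M$. Then $I\subset HR_{0,M-\beta}$, so $\delta\ge M+\beta$. This suffices if $\beta\ge1$.

If $\beta=0$, the $x_j$ take at most $M$ values, and exactly $M$ because $X$ is determining. Suppose that one value is shared by only $\nu\le M+r$ points. Multiply its Lagrange polynomial in $x$ by the monic polynomial in $y$ whose roots are $\min(M,\nu-1)$ of their ordinates. The product lies in $R_{M,M}$ and is nonzero at exactly $\max(\nu-M,1)\le r$ points of $X$. This contradicts redundancy. Hence
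$$N\ge M(M+r+1)\ge M^2+M+r+1 .$$

*Case 2: the set $Y=\{j:H(z_j)\ne0\}$ is nonempty.* Redundancy gives $|Y|>r$. We will turn $C$ into a space of polynomials and count leading monomials. The conversion is an explicit form of the liaison argument behind Cayley–Bacharach theorems [11].

The quotients $P/H$, for $P\in I$, have no common factor. So we can choose two coprime nonzero quotients $F,G\in R_{M-\alpha,M-\beta}$. Both vanish at $z_j$ for $j\in Y$. With new variables $\xi,\eta$, define for $c\in\mathbb C^N$
$$\Psi_F(c)=\sum_{j\in Y}\frac{c_jH(z_j)\,F(x_j,\eta)}{(x_j-\xi)(y_j-\eta)},\qquad\Phi(c)=G(\xi,\eta)\Psi_F(c)-F(\xi,\eta)\Psi_G(c).$$

*Step 1: $\Phi(c)=0$ if and only if $c$ vanishes on $Y$.* Since $F(x_j,y_j)=0$, the function $\Psi_F(c)$ belongs to $\mathbb C(\xi)[\eta]$. It is zero or has smaller degree in $\eta$ than $F$. By Gauss's lemma, $F$ and $G$ are coprime in this ring. So $\Phi(c)=0$ forces $\Psi_F(c)=\Psi_G(c)=0$.

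Let $i\in Y$. By coprimality, one of $F(x_i,\cdot)$ and $G(x_i,\cdot)$ is nonzero, say the first. The residue of $\Psi_F(c)$ at $\xi=x_i$ gives
$$\sum_{j\in Y,\ x_j=x_i}\frac{c_jH(z_j)}{y_j-\eta}=0 .$$
These $y_j$ are distinct, so $c_i=0$. The converse is clear.

*Step 2: $\Phi$ respects multiplication.* Write $xc=(x_jc_j)_j$ and $yc=(y_jc_j)_j$. We have
$$\Psi_F(xc)-\xi\Psi_F(c)=\sum_{j=1}^Nc_jH(z_j)\frac{F(x_j,\eta)-F(x_j,y_j)}{y_j-\eta}.$$
For fixed $\eta$, the right side pairs $c$ with an element of $R_{M,M-1}$. The same holds for $G$. Thus $\Phi(xc)=\xi\Phi(c)$ whenever $c\perp R_{M,M-1}$. Similarly,
$$\Phi(yc)-\eta\Phi(c)=\sum_{j=1}^Nc_jH(z_j)\frac{G(\xi,\eta)F(x_j,\eta)-F(\xi,\eta)G(x_j,\eta)}{x_j-\xi}$$
pairs $c$ with an element of $R_{M-1,M}$. Thus $\Phi(yc)=\eta\Phi(c)$ whenever $c\perp R_{M-1,M}$.

If $c\in C$, then $c$, $xc$, $yc$ and $xyc$ lie in $D$, and $xc\perp R_{M-1,M}$. With $U=\Phi(C)$, it follows that
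$$\Phi(D)\supset U^+:=U+\xi U+\eta U+\xi\eta U .$$
Since $C\subset D$, we get $\delta\ge\dim U^+-\dim U$. Step 1 and redundancy give $\dim U\ge r$.

*Step 3: counting.* After clearing a common denominator, $U$ is a space of polynomials. Let $\Omega\subset\mathbb Z^2$ be its set of leading exponents in lexicographic order. Then $|\Omega|=\dim U$ and $\dim U^+\ge|\Omega+\{0,1\}^2|$.

Suppose that $\Omega$ meets $a$ rows and $b$ columns, so that $ab\ge r$. Adjoining its horizontal shift adds at least $a$ points and at least one column. Adjoining the vertical shift of the result adds at least $b+1$ points. Therefore
$$\delta\ge a+b+1\ge\lceil2\sqrt r\rceil+1,$$
and (5) concludes. $\square$

**Proof of the Upper Bound.** Let $k=\lceil2\sqrt r\rceil$.

*Case 1: $k\ge M$.* Take $M^2+M+r+1$ translations $(\tau_j,M\tau_j)$, with distinct $\tau_j\in[0,1)$. The substitution $y=x^M$ maps $R_{M-1,M-1}$ injectively to polynomials of degree less than $M^2$. It maps $R_{M,M}$ to polynomials of degree at most $M^2+M$. Counting zeros shows that the design is $r$-redundant.

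*Case 2: $k<M$.* Let $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, so that $ab=\lfloor k^2/4\rfloor\ge r$. We use two classical results.

- *Euler–Jacobi formula* (the residue theorem of [12, Ch. 5]). Suppose that $F\in R_{\alpha,\beta}$ and $G\in R_{\alpha',\beta'}$ define curves of these bidegrees in $\mathbb P^1\times\mathbb P^1$ that meet transversally, and only at points $z_j\in\mathbb C^2$. Let $J$ be their Jacobian. Then $\sum_jP(z_j)/J(z_j)=0$ for all $P\in R_{\alpha+\alpha'-2,\,\beta+\beta'-2}$.
- *Harris's uniform position theorem* [13, Ch. III]. Fix a linear system on an irreducible nondegenerate complex projective curve. In a general hyperplane section, all subsets of the same size impose the same number of conditions on this system.

Consider the polynomials $F\in R_{M,b+1}$ and $G\in R_{a+1,M}$ for which $x^{-M/2}y^{-(b+1)/2}F$ and $x^{-(a+1)/2}y^{-M/2}G$ are real functions of $t$. They make up real forms of the two spaces, so nonempty open sets of them are Zariski dense.

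One such pair gives $\sin(\pi v_1\cdot t)$ and $\sin(\pi v_2\cdot t)$. Their common zeros are transversal and form $X_{a,b}$. By the implicit function theorem and Lemma 4, every nearby pair has $N_0=M^2+(a+1)(b+1)$ transversal common zeros that form a determining design $X$.

By Bertini's theorem, choose a nearby $F$ whose curve is smooth and irreducible. Embed this curve by $R_{a+1,M}$. Then choose a nearby $G$ that cuts a hyperplane section in uniform position for $R_{a-1,b-1}$. By Bézout's theorem this section has $N_0$ points, so it is $X$.

Evaluation on $X$ is injective on $R_{a-1,b-1}\subset R_{M-1,M-1}$. Hence some $ab$ points of $X$ impose independent conditions on this space, and by uniform position any $ab$ points do. By Euler–Jacobi,
$$\big(Q(z_j)/J(z_j)\big)_j\perp R_{M,M}\qquad\text{for all }Q\in R_{a-1,b-1}.$$
Any $ab$ entries of such a vector can be prescribed, so $X$ is $ab$-redundant.

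Finally, delete $ab-r$ points. An element of $R_{M,M}$ that is nonzero at no more than $r$ remaining points vanishes on all of $X$. This also shows that the remaining design is determining. So it is $r$-redundant, and its size is $N_0-ab+r=M^2+r+1+k$. $\square$

### 4.3 What L1 Minimization Attains

The decoder in Theorem 1 searches over sets of images. For one contaminated image, $L^1$ minimization needs no more images than that decoder.

**Theorem 4.** *The least size of a design for which $L^1$ minimization is a $1$-stable decoder is $9$ if $M=2$, and $M^2+6$ if $M\ge3$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, it suffices to find a determining design and $\gamma<1$ such that each $i$ has a check with $|c_i|=1$ and $|c_j|\le\gamma$ for $j\ne i$.

Indeed, let $\hat u$ be a minimizer, let $h=\hat u-u_0$, and let $i$ be the image omitted in $\sigma_1(n)$. Minimality and Lemma 2 give
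$$\sum_{j\ne i}\|A_jh\|_1\le\|A_ih\|_1+2\sigma_1(n),\qquad\|A_ih\|_1\le\gamma\sum_{j\ne i}\|A_jh\|_1 .$$
So (2) holds with $\kappa=2(1+\gamma)/(1-\gamma)$.

*$M=2$.* Take $t_j=(j/9,2j/9)$ for $j=1,\dots,9$. This design is determining, by Case 1 of the upper bound. The frequencies of $\mathcal P_3$ satisfy $|m_1+2m_2|\le3$. So $c_j=\cos(8\pi(j-i)/9)$ is a check, and $\gamma=\cos(\pi/9)$ works.

*$M$ odd.* Take $X_{2,1}$, which has $M^2+6$ points. By Lemma 4,
$$c_j=\chi_j\cos\pi(t_j'-t_i')\tag{6}$$
is a check. It remains to see that the $t_j'$ are distinct modulo $1$. A difference $(0,\tau)$ of two points satisfies $2\tau\in\mathbb Z$ and $M\tau\in\mathbb Z$, so $\tau\in\mathbb Z$.

*$M\ge4$ even.* Let $X^0$ be the subgroup of $X_{2,1}$ on which $v_1\cdot t$ is even. Its other coset is $X^1=X^0+(0,\frac12)$. By the same computation, first coordinates are distinct within each coset. Move $X^1$ by $\varepsilon(M,3)$, keeping the signs $\chi_j$. For small $\varepsilon>0$, the design is still determining and all first coordinates are distinct.

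Let $m\in B_{2,1}$. The move multiplies $\sum_{t_j\in X^1}\chi_je(m\cdot t_j)$ by $e(\varepsilon\,m\cdot(M,3))$. This sum is zero unless $m-m_0\in\frac12\mathbb Zv_1+\mathbb Zv_2$. In that case $m=\lambda_1v_1+\lambda_2v_2$ with $\lambda_1\in\frac12\mathbb Z$ and $|\lambda_2|\ge\frac12$. Then (3) forces $\lambda_1=0$, so $m\cdot(M,3)=0$. In both cases the sum is unchanged, and (6) remains a check. $\square$

For two contaminated images, the surplus needed by $L^1$ minimization is unbounded in $M$. We use the volume argument of Linial and Novik [14].

**Proposition 1.** *Every $2$-forgiving design satisfies $N\ge M^2+\log_2(2N)$. Hence, for fixed $s\ge2$ and large $M$, $L^1$ minimization does not attain the size in Theorem 3.*

*Proof.* Give $\mathbb R^N/(\mathcal P_{M+1}|_X)$ the quotient $L^1$ norm. Its dimension is at most $N-M^2$. By (1) and Lemma 3, vectors with at most two nonzero entries keep their norm in the quotient. The signed basis vectors thus give $2N$ unit vectors at mutual distance $2$. The open unit balls around them are disjoint and lie in the ball of radius $2$. Comparing volumes gives $2N\le2^{N-M^2}$. $\square$

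## 5 Examples

Table 1 lists the first values given by the theorems.

**Table 1.** Least number of images.

| Guarantee at all sizes | $M=2$ | $M=3$ | $M=4$ | $M=5$ |
|---|---|---|---|---|
| $s=1$, exact, $L^1$ minimization | 8 | 13 | 20 | 29 |
| $s=1$, stable, $L^1$ minimization or any decoder | 9 | 15 | 22 | 31 |
| $s=2$, stable, any decoder | 11 | 17 | 25 | 34 |
| $s=3$, stable, any decoder | 13 | 19 | 27 | 37 |

For $M=2$, the design $X_{1,1}$ consists of $\{0,\frac12\}^2$ and its shift by $(\frac14,\frac14)$. For odd $M$, it consists of the multiples of $(M,2)/(M^2+4)$.

Figure 3 of [4] shows exact recovery for $M=2$ from seven images, one of which carries random noise. By Theorem 2, no seven translations achieve this for every contamination and every size, whereas the eight above do.

The choice of translations matters. For $N\le(M+1)^2$, almost every design has no nonzero check, so it is not $1$-forgiving. A small generic perturbation of $X_{1,1}$ therefore loses the guarantee at some size. At a fixed size, the strict inequality (1) survives all sufficiently small perturbations.

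## 6 Conclusion

With well-chosen translations, four images beyond $M^2$ are necessary and sufficient for $L^1$ super-resolution to remove one contaminated image at every size. For distinct translations and arbitrary stable decoders, we obtained the exact surplus for every number of contaminated images. It is governed by an isoperimetric inequality in the frequency grid. The exact number needed by $L^1$ minimization for two or more contaminated images is not determined here.
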